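\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{ASK-NN in Any Dimension: The Sharp Rate of Normal Calibration\\ and a $3/4$ Threshold for Unequal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sample tests on language-model embeddings work in high dimension and with samples of very different lengths. The asymmetric nearest-neighbor test ASK-NN was designed for this setting, but its null central limit theorem assumes a fixed dimension and comparable sample sizes. We determine how far these assumptions can be removed. Let the smaller sample contain $n^{\beta+o(1)}$ of the $n$ pooled points. For $\beta>3/4$, the largest error of the normal approximation, over all dimensions and all densities within a constant factor of a Gaussian with arbitrary covariance, is $n^{-\gamma(\beta)+o(1)}$, where $\gamma(\beta)=(\sqrt{3/2}-\sqrt{3-2\beta})^2$. For comparable samples the exponent is $5/2-\sqrt6$. For $1/2<\beta<3/4$, the standardized statistic can converge to zero, so the threshold $3/4$ is exact. The main tool is a sharp reverse H\"older inequality for nearest-neighbor in-degrees. For unrestricted densities and comparable samples, we show that normality holds uniformly if and only if the strict kissing number of the space is $o(\sqrt n)$.
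\end{abstract}

\section{Introduction}

Hallucinated and machine-generated text can be detected by comparing a reference sample of embeddings with a query sample. For this purpose \citet{asknn} introduced ASK-NN. Its statistic $T_n$ is the number of edges of the pooled directed $k$-nearest-neighbor ($k$-NN) graph that have both ends in the reference sample. Their main theorem says that, under the null hypothesis, $n^{-1/2}(T_n-\E T_n)$ is asymptotically normal when the dimension $d$ and the density are fixed and the sample sizes $n_1,n_2$ are comparable.

In the intended applications, $d$ often exceeds $n=n_1+n_2$, and one sample can be much shorter than the other. \citet{asknn} observe inaccurate calibration on real embeddings. They name anisotropy and high dimension among the difficulties, and leave the high-dimensional theory open.

The obstacle is the presence of \emph{hubs}, points that are nearest neighbors of many others. In fixed dimension all in-degrees are bounded. In high dimension they can grow as a power of $n$, and a small set of hubs can carry almost all the variance of $T_n$. Normality then depends on whether both samples contain many of these hubs. We answer this question for every Gaussian covariance at once.

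We prove the following results, all for fixed $k$.
\begin{itemize}
\item \textbf{A dimension-free limit theorem with the exact rate.} Let $\min(n_1,n_2)=n^{\beta+o(1)}$ with $3/4<\beta\le1$. The worst Kolmogorov distance between the standardized statistic and $\mathcal N(0,1)$, over all $d$ and all densities within a constant factor of some Gaussian density, is
\[
n^{-\gamma(\beta)+o(1)},\qquad \gamma(\beta)=\Big(\sqrt{3/2}-\sqrt{3-2\beta}\Big)^2 .
\]
The standard Gaussian law attains this rate whenever $d/\log n\to\infty$ (Theorem~\ref{thm:main}).
\item \textbf{An exact threshold for unequal samples.} For the same standard Gaussian data and $1/2<\beta<3/4$, the standardized statistic tends to zero in probability (Theorem~\ref{thm:below}).
\item \textbf{The exact range of dimensions for arbitrary densities.} For comparable samples and any norm, normality holds uniformly over all densities if and only if the strict kissing number is $o(\sqrt n)$ (Theorem~\ref{thm:all}). This extends the theorem of \citet{asknn} with no added assumption. It also shows that some restriction on the density is necessary once $d\ge2.42\log_2n$.
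\end{itemize}

\section{Related works}

\paragraph{Nearest-neighbor tests in fixed dimension.}
The symmetric test is due to \citet{schilling} and \citet{henze}. \citet{asknn} adapt Henze's analysis and the moment formulas of \citet{bloemena} to the one-sided count. \citet{kanekar} lets $k$ grow, with $d$ fixed.

\paragraph{Conditions on the graph.}
\citet{zhuchen} give weak sufficient conditions on a graph for edge counts to be asymptotically normal under permutation. For independent labels, \citet{athreya} characterize normality by subgraph counts and by third and fourth moments. These results reduce normality to properties of the graph, which remain to be checked for high-dimensional data. Section~\ref{sec:graph} is a quantitative reduction of the same kind, and our use of the third and fourth moments in a lower bound parallels theirs. The sufficiency half of Theorem~\ref{thm:all} is close to what such criteria give. Our main work is the analysis of the random graph itself.

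\paragraph{Hubs and growing dimension.}
\citet{nrt} showed that the in-degree variance diverges when $d\to\infty$ before $n\to\infty$, and \citet{radovanovic} documented hubs in data. \citet{hormann} prove a limit theorem for a nearest-neighbor dependence coefficient when the maximal degree is $o(n^{1/4})$. The closest work is \citet{chen}, on isotropic Gaussian data with $k=1$, equal sample sizes and $d$ proportional to $\log n$. It gives a variational formula for the growth of the second moment of the in-degree, concentration by the Efron--Stein inequality, and local power. Its normal limits are proved when the kissing number is $o(n^{1/6})$, so $d=O(\log n)$. Under the null hypothesis, we remove the restrictions on dimension and covariance, allow unequal samples, and find the optimal rate.

\paragraph{Techniques.}
We estimate the mass of a ball by exponential tilting, as in lossy source coding \citep{dembo}. Differentiating an $L^p$ norm in $p$ is familiar from hypercontractivity \citep{gross}. The coupling of fixed-size and Bernoulli sampling goes back to \citet{hajek}.

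\section{Methods}

\subsection{Hypothesis testing problem}

The reference sample $Z_1,\dots,Z_{n_1}$ and the query sample $Z_{n_1+1},\dots,Z_n$ consist of independent points of $\R^d$, with densities $f$ and $g$ respectively. We work under $H_0:f=g$. Both $d$ and $f$ may depend on $n$. Distances are Euclidean, except in Section~\ref{sec:all}, where any norm is allowed.

For fixed $M\ge1$, let $\mathcal G_d(M)$ be the set of densities $f$ on $\R^d$ such that
\[
M^{-1}\le f/\varphi\le M\quad\text{for some nondegenerate Gaussian density }\varphi .
\]
The mean and covariance of $\varphi$ are unrestricted. Unless stated otherwise, positive constants $c,C$ depend only on $k$ and $M$, and $n$ is large. Put
\[
\tau=n_1/n,\qquad \varepsilon=\tau(1-\tau),\qquad \delta=(n\varepsilon^2)^{-1/18}.
\]
Note that $n\varepsilon\le\min(n_1,n_2)\le2n\varepsilon$. We assume $\delta^{-3}\ge2k$, which holds for large $n$ in every regime considered below.

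\subsection{Nearest-neighbour based statistic}

Write $a_{ij}=1$, or $i\to j$, if $Z_j$ is among the $k$ nearest neighbors of $Z_i$, and $a_{ij}=0$ otherwise. Then $T_n=\sum_{i,j\le n_1}a_{ij}$. Let $D_j=\sum_ia_{ij}$ be the in-degree, let $D_j^+$ be the in-degree in the $(k+1)$-NN graph, and set
\[
S=\sum_j(D_j-k)^2=\sum_jD_j^2-nk^2,\qquad A=\sum_{i,j}a_{ij}a_{ji}\le nk .
\]
Under $H_0$ we may, and do, take $T_n=\sum_{i,j}a_{ij}B_iB_j$, where $B$ is the indicator vector of a uniform $n_1$-subset, independent of $Z=(Z_1,\dots,Z_n)$. By Proposition~3.1 of \citet{asknn}, the mean and variance of $T_n$ given $Z$ are $\mu_n=kn_1(n_1-1)/(n-1)$ and
\[
\sigma_n^2=\frac{n_1(n_1-1)n_2}{n(n-1)(n-2)(n-3)}\Big[(n_1-2)S+(n_2-1)\Big(nk+A-\frac{2nk^2}{n-1}\Big)\Big].
\]
In particular,
\begin{equation}\label{eq:var}
\sigma_n^2=\bar\sigma^2\big(1+O((n\varepsilon)^{-1})\big),\qquad \bar\sigma^2:=\tau^2\varepsilon S+\varepsilon^2(nk+A)\ge n\varepsilon^2 .
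\end{equation}
The test compares $W_n=(T_n-\mu_n)/\sigma_n$ with a normal quantile. We study its calibration error
\[
\Delta_n(f)=\sup_x\big|\PP_f(W_n\le x)-\PP(G\le x)\big|,\qquad G\sim\mathcal N(0,1).
\]

We use four standard facts.
\begin{enumerate}
\item[(F1)] The L\'evy distance between the laws of $X$ and $X'$ is at most $(\E|X-X'|^r)^{1/(r+1)}$ for $r>0$, and at most their Kolmogorov distance. If $X'=G$, the Kolmogorov distance is at most twice the L\'evy distance.
\item[(F2)] A sum of independent centered variables $X_j$ with total variance one is within Kolmogorov distance $C\sum\E|X_j|^p$ of $G$, for $2<p\le3$ \citep{petrov}. A Gaussian summand can be omitted from this bound, by splitting it into small pieces.
\item[(F3)] Martingale differences satisfy $\E|\sum X_j|^r\le2\sum\E|X_j|^r$ for $1\le r\le2$ \citep{vbe}.
\item[(F4)] The Wasserstein distance between $X$ and $\sigma G$ is at most the supremum of $|\E[X\phi(X)-\sigma^2\phi'(X)]|$ over $\phi$ with $\|\phi'\|_\infty\le1/\sigma$ and $\|\phi''\|_\infty\le2/\sigma^2$ \citep{cgs}.
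\end{enumerate}

\subsection{Distribution under $H_0$ for a given graph}\label{sec:graph}

We first replace $W_n$ by a sum of independent terms, one for each hub. Let $e_1,\dots,e_n$ be independent standardized Bernoulli$(\tau)$ variables, with $e$, $G$ and $Z$ independent. They satisfy $\E|e_j|^p\le2\varepsilon^{1-p/2}$ for $p\ge1$. Define
\[
H=\{j:\tau D_j>\delta^{-3}\},\qquad \alpha_j=\frac{\tau\sqrt\varepsilon\,(D_j-k)}{\bar\sigma},\qquad W^\circ=\sum_{j\in H}\alpha_je_j+\alpha_0G,
\]
where $\alpha_0=(1-\sum_{j\in H}\alpha_j^2)^{1/2}$. For $j\in H$ we have $D_j>2k$ and $0<\alpha_j\le\min(1,D_j/\sqrt S)$.

\begin{prop}\label{prop:reduce}
Given $Z$, the L\'evy distance between the laws of $W_n$ and $W^\circ$ is at most $C\delta$. Hence the same bound holds unconditionally.
\end{prop}

\begin{proof}
Fix $Z$ and put
\[
F(b)=\tau\sum_j(D_j-k)(b_j-\tau)+\sum_{i,j}a_{ij}(b_i-\tau)(b_j-\tau).
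\]
Then $T_n=F(B)+\tau^2nk$ and $|\E F(B)|\le2k\varepsilon$.

\emph{Step 1: independent labels.} Order the vertices uniformly at random. Let $B$ mark the first $n_1$ vertices and $B'$ the first $n_1'$, where $n_1'\sim\mathrm{Bin}(n,\tau)$ is independent of the order. The coordinates of $B'$ are independent. Put $r=|n_1'-n_1|$, so that $\E r^2=n\varepsilon$, and put $J_b=\{j:B_j=b\}$. Given $B$ and $n_1'$, the two vectors differ on a uniform $r$-subset $I$ of $J_0$ or of $J_1$, and
\[
F(B')-F(B)=\pm\sum_{j\in I}g_j+\sum_{i,j\in I}a_{ij},\qquad g_j=\tau(D_j-k)+\sum_i(a_{ij}+a_{ji})(B_i-\tau).
\]
The double sum has expectation at most $nk\,\E r^2/n^2=k\varepsilon$.

Given $B_j$, the other labels are negatively correlated, with means $\tau+O(1/n)$ and variances $O(\varepsilon)$. Thus $\E[g_j^2\mid B_j]\le C\tau^2(D_j-k)^2+C\varepsilon(D_j+k)$, and
\[
\E\Big[|J_b|^{-1}\sum_{j\in J_b}g_j^2\Big]\le C\bar\sigma^2/(n\varepsilon).
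\]
So the conditional variance of $\sum_Ig_j$ has expectation at most $C\bar\sigma^2(n\varepsilon)^{-1/2}$.

For the conditional mean, let $\Lambda=\sum_j(D_j-k)(B_j-\tau)$. Direct summation gives $\sum_{J_1}g_j=2F(B)$ and $\sum_{J_0}g_j=\Lambda-2F(B)$. We have $\|F(B)\|_2\le C\bar\sigma$, $\|\Lambda\|_2\le C\bar\sigma/\tau$, $|J_b|\ge n\varepsilon$ and $\tau|J_0|=n\varepsilon$. So the conditional mean has $L^1$ norm at most $C\bar\sigma(n\varepsilon)^{-1/2}$. Together with \eqref{eq:var}, these bounds give $\E|W_n-F(B')/\bar\sigma|\le C(n\varepsilon)^{-1/4}\le C\delta^2$.

\emph{Step 2: edges at hubs.} With $e_j=(B_j'-\tau)/\sqrt\varepsilon$ and $\omega_{ij}=\varepsilon(a_{ij}+a_{ji})/\bar\sigma$, the variable
\[
F(B')/\bar\sigma=\sum_j\alpha_je_j+\sum_{i<j}\omega_{ij}e_ie_j
\]
has variance one. The quadratic terms that meet $H$ have total variance at most
\[
2\varepsilon^2\bar\sigma^{-2}\sum_{j\in H}(D_j+k)\le C\varepsilon^2\tau\delta^3S/\bar\sigma^2\le C\delta^3 .
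\]
Deleting them costs $C\delta$ in L\'evy distance. What remains is $\sum_H\alpha_je_j+F_0$, where $F_0$ involves only indices outside $H$. Its variance $\sigma_0^2=\V F_0$ satisfies $0\le\alpha_0^2-\sigma_0^2\le C\delta^3$. It therefore suffices to show that $F_0$ is within L\'evy distance $C\delta$ of $\sigma_0G$. This follows from (F1) if $\sigma_0^2\le\delta^3$, so assume $\sigma_0^2>\delta^3$.

\emph{Step 3: the other vertices.} All indices now lie outside $H$. Let $\Omega=(\omega_{ij})$, $\zeta=\Omega e$ and $r_j^2=\sum_i\omega_{ij}^2$. Since $\bar\sigma\ge\varepsilon\sqrt n=\delta^{-9}$,
\[
|\alpha_j|\le\sqrt\varepsilon\,\delta^6,\qquad \omega_{ij}\le2\varepsilon\delta^9,\qquad \sum_i\omega_{ij}\le2\delta^6 .
\]
Hence $\|\Omega\|_{\rm op}\le2\delta^6$ and $r_j^2\le4\varepsilon\delta^{15}$, while $\sum r_j^2\le2$. Also $\E\zeta_j^4\le C\varepsilon\delta^{15}r_j^2$, so $\E|\zeta_j|^3\le C\sqrt\varepsilon\,\delta^6r_j^2$.

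We have $F_0=\sum_je_j(\alpha_j+\zeta_j/2)$, and neither $\zeta_j$ nor $F_0-e_j(\alpha_j+\zeta_j)$ involves $e_j$. Let $\Xi=\sum_j(\alpha_j+\zeta_j/2)(\alpha_j+\zeta_j)$. Taylor expansion in each $e_j$ gives
\[
\big|\E[F_0\phi(F_0)-\Xi\phi'(F_0)]\big|\le C\|\phi''\|_\infty\,\varepsilon^{-1/2}\sum_j\E(|\alpha_j|+|\zeta_j|)^3\le C\delta^6\|\phi''\|_\infty .
\]
Moreover $\E\Xi=\sigma_0^2$ and $\V\Xi\le C(|\Omega\alpha|^2+\operatorname{tr}\Omega^4+\varepsilon^{-1}\sum r_j^4)\le C\delta^{12}$. By (F4), the Wasserstein distance is at most $C\delta^6/\sigma_0^2\le C\delta^3$. Now apply (F1).
\end{proof}

This gives an upper bound on the error and two lower bounds. The first lower bound suits comparable samples and the second suits unequal ones.

\begin{prop}\label{prop:bounds}
Let $2<p\le3$, $x\ge5$ and $\Gamma=\E\sum_{j\in H}\alpha_j^4$. Then
\begin{align}
\Delta_n(f)&\le C\,\E\min\Big(1,\ \varepsilon^{1-p/2}\sum_{j\in H}\alpha_j^p\Big)+C\delta,\label{eq:up}\\
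\Delta_n(f)&\ge c\,\varepsilon^2\Gamma/\log^2(\varepsilon\Gamma)-C\delta\qquad\text{if }\Gamma>0,\label{eq:low1}\\
\Delta_n(f)&\ge c\,n\varepsilon\,\PP(1\in H,\ \alpha_1\ge x\sqrt\varepsilon)-\PP(|G|\ge x/2-2)-C\delta.\label{eq:low2}
\end{align}
\end{prop}

\begin{proof}
Bound \eqref{eq:up} follows from Proposition~\ref{prop:reduce}, (F1) and (F2), applied given $Z$. For the others, let $\Delta^\circ$ be the unconditional Kolmogorov distance between $W^\circ$ and $G$. Then $\Delta^\circ\le2\Delta_n(f)+C\delta$.

The third and fourth cumulants of $e_j$ satisfy $c_3^2=1/\varepsilon-4$ and $c_4=1/\varepsilon-6$, so $\max(|c_3|,|c_4|)\ge1$. We have $\E(W^\circ)^3=c_3\E\sum_H\alpha_j^3$ and $\E(W^\circ)^4-3=c_4\Gamma$. One of these two moments therefore differs from its Gaussian value by at least $\Gamma$. Hoeffding's bound gives $\PP(|W^\circ|>y)\le2e^{-2\varepsilon y^2}$. Writing the moments as tail integrals and cutting at $y/\sqrt\varepsilon$, we obtain $\Gamma\le C\varepsilon^{-2}(y^4\Delta^\circ+e^{-y^2})$ for $y\ge1$. Taking $y^2$ to be a large multiple of $|\log(\varepsilon\Gamma)|$ proves \eqref{eq:low1}.

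Finally, fix $Z$ and let $J=\{j\in H:\alpha_j\ge x\sqrt\varepsilon\}$, so that $\varepsilon|J|\le x^{-2}$. One of the two values of $e_j$, which we call rare, has probability in $[\varepsilon,2\varepsilon]$ and modulus at least $1/(2\sqrt\varepsilon)$. For $j\in J$, consider the event that $j$ is the only index in $J$ with the rare value and that $|W^\circ-\alpha_je_j|\le2$. By Chebyshev's inequality its probability is at least $\varepsilon(1-2x^{-2}-1/4)\ge\varepsilon/2$. These events are disjoint, and each implies $|W^\circ|\ge x/2-2$. Averaging over $Z$ proves \eqref{eq:low2}.
\end{proof}

We also need the random variance to concentrate.

\begin{prop}\label{prop:conc}
For every density and $2\le p\le3$,
\[
\E|S-\E S|^{p/2}\le Cn\,\E(D_1^+)^p,\qquad \V A\le Cn\,\E D_1^2 .
\]
\end{prop}

\begin{proof}
Let $l(i)$ be the index of the $(k+1)$-th neighbor of $Z_i$. Deleting $Z_j$ removes the edges at $j$ and adds the edge $(i,l(i))$ for each $i\to j$. The old and new in-degrees of a vertex $l$ are at most $D_l^+$. So the sum of squared in-degrees changes by at most
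\[
\Upsilon_j=(D_j^+)^2+2\sum_{l:\,j\to l}D_l^++2\sum_{i:\,i\to j}D^+_{l(i)} .
\]
Put $r=p/2$. By H\"older's inequality and $x^{r-1}y^r\le x^{p-1}+y^{p-1}$,
\[
\sum_j\Big(\sum_{i:\,i\to j}D^+_{l(i)}\Big)^r\le\sum_{i\to j}(D_j^+)^{r-1}(D^+_{l(i)})^r\le(k+1)\sum_l(D_l^+)^p .
\]
The middle term of $\Upsilon_j$ contributes at most $C\sum_l(D_l^+)^{r+1}$, and $r+1\le p$. Thus $\sum\Upsilon_j^r\le C\sum(D_l^+)^p$. The $j$-th Doob martingale difference of $S$ has $L^r$ norm at most $2\|\Upsilon_j\|_r$, so (F3) gives the first claim. The same deletion changes $A$ by at most $2(k+D_j)$, which gives the second.
\end{proof}

\subsection{Distribution under $H_0$ for arbitrary densities}\label{sec:all}

For a norm on $\R^d$, let $\kappa_d$ be its strict kissing number: the largest number of unit vectors whose pairwise distances all exceed one.

\begin{theorem}\label{thm:all}
For every dimension, norm and density,
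\[
\Delta_n(f)\le C\big(\kappa_d\sqrt n/n_2+\delta\big).
\]
If $n_1/n$ converges to a limit in $(0,1)$, then $\sup_f\Delta_n(f)\to0$ if and only if $\kappa_d=o(\sqrt n)$.
\end{theorem}

\begin{proof}
We recall the classical argument for $D_j\le k\kappa_d$. Place $Z_j$ at the origin. Select its farthest in-neighbor, discard the at most $k-1$ in-neighbors that are closer to the selected point than the origin is, and repeat with the rest. At least $D_j/k$ points are selected. Any two of them can be labeled so that $|z-z'|>|z|\ge|z'|$. For their unit directions $\hat z,\hat z'$ and $\lambda=|z'|/|z|$,
\[
1<|\hat z-\lambda\hat z'|\le\lambda|\hat z-\hat z'|+1-\lambda ,
\]
so $|\hat z-\hat z'|>1$. Thus $D_j\le k\kappa_d$, and $\alpha_j/\sqrt\varepsilon\le k\kappa_d\sqrt n/n_2$. Now use \eqref{eq:up} with $p=3$.

Conversely, suppose that $\kappa_d\ge m:=\lfloor c_0\sqrt n\rfloor$ along a subsequence, where $0<c_0\le1$. Constants may now depend on $c_0$ and on $\lim n_1/n$. Put mass $1/n$ at the origin and at each of $m$ unit vectors with pairwise distances above one. Spread the remaining mass uniformly over a unit segment at distance at least $10$ from the origin.

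With probability tending to $1/e$, the origin is sampled exactly once, at least $m/4$ of the unit vectors are sampled exactly once, and at most $2m$ points lie off the segment. On this event the origin has in-degree at least $m/4$. The in-degrees off the segment sum to at most $2mk$, and those on the segment are at most $2k$. Hence $S\le Cn$.

These conclusions rest on finitely many strict inequalities between distances. After adding sufficiently small independent uniform noise to the points, the law has a density and the conclusions still hold with probability at least $1/4$. Then $\Gamma\ge c$, and \eqref{eq:low1} keeps $\Delta_n(f)$ away from zero.
\end{proof}

For fixed $d$ and $f$, combining this with the limit of $\sigma_n^2/n$ in Proposition~3.2 of \citet{asknn} recovers their limit theorem. For the Euclidean norm, $(2/\sqrt3)^{d+o(d)}\le\kappa_d\le2^{0.402d+o(d)}$. The lower bound holds because the $60^\circ$ caps around a maximal configuration cover the sphere, and the upper bound is due to \citet{kl}. So for comparable samples, uniform normality holds when $d\le1.24\log_2n$ and fails when $d\ge2.42\log_2n$.

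\subsection{In-degrees of Gaussian samples}

To go beyond logarithmic dimension, we compare the moments of $D_1$ with one another. Let $\nu$ be a nondegenerate Gaussian measure. After a translation and a rotation, $\nu=\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$. Define
\[
U(x,y)=\nu\{x':|x'-y|\le|x-y|\},\qquad V_L(x)=\nu\{y:U(x,y)\le e^{-L}\}.
\]
The quantity $nV_{\log n}(x)$ serves as a proxy for the in-degree of a point at $x$. We estimate its norms through
\begin{align*}
\ell_\theta(x,y)&=-\tfrac\theta2|x-y|^2-\log\int e^{-\theta|x'-y|^2/2}\,\nu(dx'),\\
\Psi_p(\theta,t)&=\log\Big\|\int e^{t\ell_\theta(\cdot,y)}\nu(dy)\Big\|_{L^p(\nu)},\\
R_p(L)&=\sup_{\theta>0}\ \min_{1/2\le t\le7/6}\big[\Psi_p(\theta,t)-tL\big].
\end{align*}
Throughout, $1<p\le3$, $1/2\le t\le7/6$, and
\[
t_p=\frac3{p+2},\qquad h(v)=v-1-\log v .
\]
The function $\ell_\theta$ is concave in $\theta$, and $R_p$ is $7/6$-Lipschitz in $L$.

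Write $x_i=\sqrt{\lambda_i}\,\xi_i$, $y_i=\sqrt{\lambda_i}\,\eta_i$, $s_i=\theta\lambda_i$ and $u_i=s_i/(1+s_i)$. Gaussian integration gives $\ell_\theta=\sum_i\ell^{(s_i)}(\xi_i,\eta_i)$ and $\Psi_p=\sum_i\psi_p(s_i,t)$. Dropping the index $i$,
\begin{align}
2\ell^{(s)}&=\log(1+s)-s(\xi-\eta)^2+u\eta^2=\log(1+s)+\xi^2-(1+s)(\xi-u\eta)^2,\label{eq:ell}\\
2\psi_p(s,t)&=t\log(1+s)+\log w+p^{-1}\log v,\notag
\end{align}
where
\[
z=ts,\qquad w=\frac1{1+zu},\qquad b=z-z^2w=zw(1-tu),\qquad v=\frac1{1+pb}.
\]
From $w\ge1/(1+z)$, $zw\le1/u$ and $1/2\le t\le7/6$ we get
\begin{equation}\label{eq:ranges}
-\tfrac16\le b\le\frac z{1+z},\qquad 0<v\le2,\qquad sw\le2u,\qquad |b|\le3u .
\end{equation}
Let $Q$ be the law under which the coordinate pairs are independent, with $\xi\sim\mathcal N(0,v)$ and $\eta\mid\xi\sim\mathcal N(zw\xi,w)$. Its density with respect to $\nu\otimes\nu$ is proportional to $e^{t\ell_\theta(x,y)}(\int e^{t\ell_\theta(x,y')}\nu(dy'))^{p-1}$. Differentiation gives
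\begin{equation}\label{eq:derivs}
\partial_t\psi_p=\E_Q\ell^{(s)},\qquad \partial_s\psi_p=t\,\E_Q\partial_s\ell^{(s)},\qquad \partial_p\psi_p=\frac{h(v)}{2p^2}.
\end{equation}
Also $\partial_t^2\psi_p=\E_Q\V_Q(\ell^{(s)}\mid\xi)+p\,\V_Q\E_Q(\ell^{(s)}\mid\xi)>0$.

The next proposition concerns a single coordinate. Part (iii) is the reason why no covariance is worse than the high-dimensional isotropic one.

\begin{prop}\label{prop:onedim}
Let $s>0$.
\begin{enumerate}
\item[(i)] If $t\le t_p$, then $\partial_s\psi_p(s,t)<0$.
\item[(ii)] If $2\le p\le3$, then $\partial_s\psi_p(s,7/6)>0$.
\item[(iii)] If $2\le p\le3$ and $t_p\le t\le7/6$, then, with $Q$ formed from $(s,t,p)$,
\[
\partial_p\psi_p(s,t)\le\frac{t_p^2}3\,\E_Q\,\ell^{(ts/t_p)} .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $P_1=1+s+ts^2$ and $P_2=1+(1+pt)s+t(1+p-pt)s^2$. Then $w=(1+s)/P_1$ and $v=P_1/P_2$, so
\[
2\partial_s\psi_p=\frac{t(1-s-(1-t)s^2)}{(1+s)P_1}-\frac{t(1+s)(1+(1-2t)s)}{P_1P_2}=\frac{ts\,P_0}{(1+s)P_1P_2},
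\]
where
\[
P_0=(p+2)t-3-(5-6t+pt^2)s-2(1-t)(1+pt)s^2-t(1-t)(1+p-pt)s^3 .
\]
If $t\le t_p<1$, the constant term is nonpositive and the other coefficients are negative. This proves (i). If $t=7/6$ and $2\le p\le3$, then $P_0\ge\frac53-\frac{25}{12}s+\frac{10}9s^2>0$. This proves (ii).

\emph{Proof of (iii) for $t=t_p$.} Let $\chi(s,t)=\psi_{3/t-2}(s,t)$ for $3/5\le t\le3/4$. By \eqref{eq:derivs}, the claim is $\partial_t\chi\ge0$. Substituting $pt=3-2t$ gives
\[
2\partial_s\chi=-\frac{s^2}{1+s}\,J,\qquad J=\frac{t(1-t)P_3}{P_1P_2},
\]
with
\[
P_2=1+(4-2t)s+(3-4t+2t^2)s^2,\qquad P_3=5+2t+(8-4t)s+(3-4t+2t^2)s^2 .
\]
Since $\chi(0,t)=0$, it suffices to show that $J$ is nonincreasing in $t$. We have
\[
\partial_t\log J=\Big(\frac1t-\frac1{1-t}\Big)+\frac{2-4s-4(1-t)s^2}{P_3}+\Big(\frac{2s+4(1-t)s^2}{P_2}-\frac{s^2}{P_1}\Big).
\]
The first term is at most $-5/6$. Since $P_1\le P_2$, the third is at most $(2s+\frac35s^2)/(1+\frac52s+s^2)$. For $s\le1/2$, the second and third terms are at most $1/3$ and $1/2$. For $s\ge1/2$, they are at most $0$ and $4/5$. In both cases the sum is nonpositive.

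\emph{Proof of (iii) for $t>t_p$.} Fix $p$ and $z=ts$. As $t$ increases, $u=z/(t+z)$ decreases, and so does $b$. Put $\rho=t_p/(t_p+z)$ and $q=pt_p\in[3/2,9/5]$. By the second form of \eqref{eq:ell}, the claim is that
\[
\mathcal F(b):=2\E_Q\ell^{(z/t_p)}-\frac{3h(v)}{q^2}=-\log\rho+v-\frac\rho{t_p^2}\big[v(t_p+b)^2+z-b\big]-\frac{3h(v)}{q^2}
\]
is nonnegative. We know this at $t=t_p$, so it suffices to prove $\mathcal F'\le0$ on the range of $b$ in \eqref{eq:ranges}. Using $dv/db=-pv^2$ and $pv(t_p+b)-1=(q-1)v$, we find
\begin{equation}\label{eq:Fprime}
-pt_p^2\,\mathcal F'(b)=q^2v^2+3v(1-v)-\rho\big[(q-1)^2v^2+p-1\big].
\end{equation}
For $1\le v\le2$, the bound $\rho\le1$ shows that the right side is at least $(v-1)(2-v)\ge0$.

Let $v\le1$. Since $b\le z/(1+z)$,
\[
\frac\rho v\le\frac{t_p(1+z)+qz}{(t_p+z)(1+z)}\le\frac65 ,
\]
where the last step follows from $\frac3{25}-\frac35z+\frac65z^2>0$. The right side of \eqref{eq:Fprime} is therefore at least
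\[
v\Big\{q^2v+3(1-v)-\tfrac65\big[(q-1)^2v+p-1\big]\Big\}.
\]
The expression in braces is affine in $v$ and positive at $v=0$. At $v=1$ it equals $q^2-\frac65(q-1)^2-\frac65(p-1)$. This is concave in $p$, because $q$ is concave in $p$ and $q^2-\frac65(q-1)^2$ is concave and increasing for $q<6$. Its values at $p=2$ and $p=3$ are $3/4$ and $9/125$, so it is positive.
\end{proof}

We now sum over the coordinates.

\begin{prop}\label{prop:R}
Let $L>0$. For $1<p\le3$ we have $-7L/6\le R_p(L)\le-t_pL$. For $2\le p\le3$, the value $R_p(L)$ is attained at a pair $(\theta,t)$ with $\E_Q\ell_\theta=L$ and $\sum u_i^2\le4L$, and
\begin{equation}\label{eq:Rp}
R_p(L)-R_2(L)\le(3/4-t_p)L .
\end{equation}
Moreover, for every $a\ge3$,
\begin{equation}\label{eq:Rflat}
R_3(L)-R_2(L)\le Ca^2\big(R_2(L)+L\big)+CL/\log a .
\end{equation}
\end{prop}

\begin{proof}
Let $r(\theta,p)$ be the minimum in the definition of $R_p$. It tends to $-7L/6$ as $\theta\to0$. Proposition~\ref{prop:onedim}(i) gives $\Psi_p(\theta,t_p)\le0$. This proves the first claim.

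The minimizing $t$ is unique by strict convexity. By the envelope theorem, $r$ is differentiable, and its partial derivatives are those of $\Psi_p$ at the minimizer. Let $p\ge2$. For small $\theta$ the minimizer is $7/6$, so $r>-7L/6$ by Proposition~\ref{prop:onedim}(ii). As $\theta\to\infty$, $\Psi_p(\theta,1/2)\to-\infty$. So the supremum is attained at some $\theta>0$, where $\partial_\theta\Psi_p=0$. Parts (i) and (ii) force $t_p<t<7/6$, and hence $\partial_t\Psi_p=L$. By \eqref{eq:derivs} and concavity,
\begin{equation}\label{eq:saddle}
\E_Q\ell_\theta=L,\qquad \E_Q\partial_\theta\ell_\theta=0,\qquad \E_Q\ell_{\theta'}\le L\quad\text{for all }\theta'>0 .
\end{equation}
Define
\begin{equation}\label{eq:K}
K_\theta(y)=\ell_\theta-\theta\partial_\theta\ell_\theta=\tfrac12\sum_i\big[\log(1+s_i)-u_i+u_i^2\eta_i^2\big].
\end{equation}
At the optimum, $\frac14\sum u_i^2\le K_\theta(0)\le\E_QK_\theta=L$.

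For fixed $\nu$, the function $p\mapsto R_p(L)$ is Lipschitz, by \eqref{eq:ranges} and \eqref{eq:derivs}. Wherever it is differentiable, its derivative is $\partial_p\Psi_p$ at an optimal pair. Proposition~\ref{prop:onedim}(iii) and \eqref{eq:saddle} give
\[
\partial_pR_p\le\frac{t_p^2}3\,\E_Q\ell_{t\theta/t_p}\le\frac{3L}{(p+2)^2}.
\]
Integrating from $2$ to $p$ proves \eqref{eq:Rp}.

For \eqref{eq:Rflat}, write $m(\theta)=\sum u_i^2$, and define $\theta_1$ by $\int K_{\theta_1}d\nu=K_{\theta_1}(0)+m(\theta_1)/2=L$. We have $0\le\theta m'\le2m=4\theta\partial_\theta K_\theta(0)$. Since an optimal $\theta$ has $K_\theta(0)\le L$, it satisfies $m(\theta)\le3m(\theta_1)$. By \eqref{eq:ranges}, $h(v)\le Cu^2$. Integrating $\partial_pR_p$ therefore gives $R_3-R_2\le Cm(\theta_1)$.

It remains to bound $m(\theta_1)$. From here on, $s_i$ and $u_i$ are evaluated at $\theta_1$. Consider the probability measure $P=e^{\ell_{\theta_1}}\nu\otimes\nu$, for which $\E_P\ell_{\theta_1}=L$. Under $P$, the $\xi_i$ are independent centered normal variables with variances $1-u_i+u_i^2$. Let $\pi$ be the density of the $x$-marginal with respect to $\nu$. Two applications of Jensen's inequality give
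\[
2\Psi_2(\theta_1,t)=\log\E_P\Big[\pi(x)\,\big(\E_P[e^{(t-1)\ell_{\theta_1}}\mid x]\big)^2\Big]\ge\E_P\log\pi+2(t-1)L .
\]
Thus
\[
R_2+L\ge\tfrac14\sum_ih(1-u_i+u_i^2)\ge\tfrac18\sum_iu_i^2(1-u_i)^2 .
\]
So the coordinates with $s_i\le a$ contribute at most $8(1+a)^2(R_2+L)$ to $m(\theta_1)$. Since $K_{\theta_1}(0)\le L$, there are at most $2L/(\log(1+a)-1)$ other coordinates.
\end{proof}

Next we show that $R_p$ controls $V_L$, with an error that does not depend on the dimension or the covariance.

\begin{prop}\label{prop:LD}
There are absolute constants $C$ and $L_0$ such that, for $L\ge L_0$ and $1<p\le3$,
\[
\log\|V_L\|_{L^p(\nu)}\le R_p(L)+C\sqrt L,\qquad \log\|V_L\|_{L^2(\nu)}\ge R_2(L)-C\sqrt L .
\]
\end{prop}

\begin{proof}
Fix $y$. Under the probability measure $e^{\ell_\theta(\cdot,y)}\nu$, the $\xi_i$ are independent $\mathcal N(u_i\eta_i,1-u_i)$ variables. So $\ell_\theta$ has mean $K=K_\theta(y)$, given by \eqref{eq:K}, and variance
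\begin{equation}\label{eq:Kgrowth}
\sum_i\big[u_i^2/2+u_i^2(1-u_i)\eta_i^2\big]=\theta\partial_\theta K\le2K .
\end{equation}
By Chebyshev's inequality, the set $\{x:\ell_\theta(x,y)\ge K-2\sqrt K\}$ has $\nu$-mass at least $\frac12e^{-K-2\sqrt K}$. This set is a ball centered at $y$. Consequently,
\begin{equation}\label{eq:imply}
K_\theta(y)\in[L-4\sqrt L,\,L-3\sqrt L]\ \text{ and }\ U(x,y)\le e^{-L}\quad\Longrightarrow\quad\ell_\theta(x,y)\ge L-6\sqrt L .
\end{equation}

Choose $\theta_0$ with $\sum u_i^2=1/8$. Then $K_{\theta_0}(y)\le\frac1{16}+\frac12\sum u_i^2\eta_i^2$. Jensen's inequality gives $\int e^{2\sum u_i^2\eta_i^2}d\nu\le\E e^{G^2/4}=\sqrt2$. So $K_{\theta_0}(y)\le L/2+1$ outside a set of $\nu$-mass at most $\sqrt2e^{-2L}$.

For $\theta\ge\theta_0$, \eqref{eq:Kgrowth} gives $1/16\le\theta\partial_\theta K\le2K$. Along the grid $\Theta=\{\theta_0e^{j/(2L)}:0\le j\le\lceil32L^2\rceil\}$, the value $K_\theta(y)$ therefore grows by a factor of at most $e^{1/L}$ per step and reaches $L$. For each nonexceptional $y$, it visits the interval in \eqref{eq:imply}. Hence
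\[
V_L(x)\le\sqrt2e^{-2L}+\sum_{\theta\in\Theta}\nu\{y:\ell_\theta(x,y)\ge L-6\sqrt L\}.
\]
By Markov's inequality with the minimizing $t$, each summand has $L^p$ norm at most $e^{R_p(L)+7\sqrt L}$. Since $R_p(L)\ge-7L/6$, the upper bound follows.

For the lower bound, take an optimal pair $(\theta,t)$ for $R_2(L')$, where $L'=L+C_1\sqrt L\le2L$. Since $1-zw=w(1-tu)$, \eqref{eq:ranges} gives $s\,\E_Q(\xi-\eta)^2\le3sw\le6u$ and $\E_Q\eta^2\le C$. The first form of \eqref{eq:ell} now yields $\V_Q\ell_\theta\le C\sum u_i^2\le CL$.

Consider the law of $(x,y,y')$ with density $e^{t\ell_\theta(x,y)+t\ell_\theta(x,y')-2\Psi_2}$ with respect to $\nu^{\otimes3}$. Both $(x,y)$ and $(x,y')$ have law $Q$. For large $C_1$, with probability at least $1/2$, both values of $\ell_\theta$ lie in $[L,L'+C_1\sqrt L]$. Markov's inequality gives $U\le e^{-\ell_\theta}$ everywhere. Undoing the change of measure, we get
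\[
\|V_L\|_2^2\ge\tfrac12\exp\big(2R_2(L')-2tC_1\sqrt L\big).
\]
The Lipschitz property of $R_2$ completes the proof.
\end{proof}

We can now prove the reverse H\"older inequality for in-degrees, which is part (ii) below.

\begin{prop}\label{prop:degrees}
Uniformly over $d\ge1$ and $f\in\mathcal G_d(M)$:
\begin{enumerate}
\item[(i)] $\|D_1^+\|_p\le n^{1-t_p+o(1)}$ for $1<p\le3$;
\item[(ii)] $\|D_1^+\|_p\le n^{3/4-t_p+o(1)}\,\|D_1\|_2$ for $2\le p\le3$;
\item[(iii)] if $\V D_1\le1$, then $\|D_1^+\|_3\le n^{o(1)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\nu$ be the Gaussian measure associated with $f$. Put $L=\log n$ and $e^{-L_1}=C_2L/n$. Suppose that $U(Z_1,Z_i)>e^{-L_1}$. Given these two points, $Z_1$ is among the $k+1$ nearest neighbors of $Z_i$ with probability at most $\PP(\mathrm{Bin}(n-2,e^{-L_1}/M)\le k)$. For large $C_2$ this is at most $n^{-4}$.

So outside an event of probability $n^{-3}$, $D_1^+$ is at most the number of $i\ge2$ with $U(Z_1,Z_i)\le e^{-L_1}$. Given $Z_1$, that number is binomial with mean at most $MnV_{L_1}(Z_1)$. Also $\int V_{L_1}d\nu=e^{-L_1}\ge1/n$, because $U(\cdot,y)$ is uniform under $\nu$. Therefore $\|D_1^+\|_p\le Cn\|V_{L_1}\|_p$.

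In the other direction,
\[
\E[D_1\mid Z_1]\ge(n-1)M^{-1}V_L(Z_1)(1-M/n)^{n-2},
\]
so $\|D_1\|_2\ge cn\|V_L\|_2$. Proposition~\ref{prop:LD} now gives
\[
\log\|D_1^+\|_p\le L+R_p(L)+C\sqrt L,\qquad \log\|D_1\|_2\ge L+R_2(L)-C\sqrt L .
\]
Parts (i) and (ii) follow from Proposition~\ref{prop:R}. In (iii), $\E D_1^2\le k^2+1$, so $L+R_2(L)\le C\sqrt L$. Then \eqref{eq:Rflat} with $a=L^{1/8}$ gives $L+R_3(L)\le CL/\log L$.
\end{proof}

For the matching lower bounds we exhibit large hubs in the isotropic model.

\begin{prop}\label{prop:hub}
Let $f$ be the $\mathcal N(0,I_d)$ density, with $d/\log n\to\infty$, and fix $0<y<1$. With probability at least $n^{-(\sqrt3-\sqrt{2y})^2-o(1)}$,
\[
D_1\ge n^{1-y}\qquad\text{and}\qquad\sum_{j\ge2}D_j^2\le n^{3/2+o(1)} .
\]
Moreover, $\E S=n^{3/2+o(1)}$.
\end{prop}

\begin{proof}
Put $L=\log n$, fix a small $\eta>0$, and let $a=\sqrt3-\sqrt{2y}+2\eta$. The nearest neighbor of $Z_i$ maximizes
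\[
\Pi_{ij}=\tfrac12(d-|Z_j|^2)+\langle Z_i,Z_j\rangle
\]
over $j\ne i$. Since $L=o(d)$, Cram\'er's moderate deviation estimate for $\chi^2_d$ shows that the event
\[
a\sqrt{dL}\le\tfrac12(d-|Z_1|^2)\le(a+1)\sqrt{dL}
\]
has probability $n^{-a^2+o(1)}$. Condition on a value of $Z_1$ in this event, and note that $|Z_1|^2=d(1+o(1))$.

Call $i\ge2$ good if $\langle Z_i,Z_1\rangle\ge(\sqrt{2y}-\eta)\sqrt{dL}$. The number of good indices is binomial, with mean $n^{1-(\sqrt{2y}-\eta)^2/2+o(1)}$. This exceeds $n^{1-y}$ by a power of $n$. Each good index has $\Pi_{i1}\ge(\sqrt3+\eta)\sqrt{dL}$.

For $j\ne1,i$ and $\theta>0$,
\[
\log\E[e^{\theta\Pi_{ij}}\mid Z_1,Z_i]=\frac d2\big(\theta-\log(1+\theta)\big)+\frac{\theta^2|Z_i|^2}{2(1+\theta)}\le\frac{\theta^2}4\big(d+2|Z_i|^2\big).
\]
If $|Z_i|^2\le(1+\eta)d$, the conditional probability that some such $j$ has $\Pi_{ij}\ge(\sqrt3+\eta)\sqrt{dL}$ is thus at most $n^{1-(\sqrt3+\eta)^2/(3+2\eta)}=o(1)$. The probability that $|Z_i|^2>(1+\eta)d$ is smaller than any power of $n$. By Markov's inequality, with conditional probability tending to one, at least half of the good points have $Z_1$ as their nearest neighbor. Then $D_1\ge n^{1-y}$.

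For $j\ge2$ we have $D_j\le D_j'+1$, where $D_j'$ is the in-degree after deleting $Z_1$. The $D_j'$ are independent of $Z_1$. By Proposition~\ref{prop:degrees}(i), $\sum(D_j'+1)^2\le n^{3/2+o(1)}$ with probability at least $1/2$. Letting $\eta\downarrow0$ proves the first claim.

Taking $y=3/8$ gives $\E D_1^2\ge n^{5/4-3/4-o(1)}$. Proposition~\ref{prop:degrees}(i) gives the matching upper bound, and $\E S=n(\E D_1^2-k^2)$.
\end{proof}

\subsection{Distribution under $H_0$ in any dimension}

We now combine the graph bounds with the degree bounds.

\begin{theorem}\label{thm:main}
Fix $k$ and $M$, and let $\min(n_1,n_2)=n^{\beta+o(1)}$ with $3/4<\beta\le1$. Then
\[
\sup_{d\ge1}\ \sup_{f\in\mathcal G_d(M)}\Delta_n(f)=n^{-\gamma(\beta)+o(1)},\qquad\gamma(\beta)=\Big(\sqrt{3/2}-\sqrt{3-2\beta}\Big)^2 .
\]
The law $\mathcal N(0,I_d)$ attains this rate along every sequence with $d/\log n\to\infty$. Furthermore, along every sequence of dimensions and of densities in $\mathcal G_d(M)$,
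\[
\frac{\sigma_n^2}{\V T_n}\to1\ \text{ in probability},\qquad\frac{T_n-\mu_n}{\sqrt{\V T_n}}\to\mathcal N(0,1)\ \text{ in distribution}.
\]
\end{theorem}

\begin{proof}
We have $\varepsilon=n^{\beta-1+o(1)}$ and $\delta=n^{-(2\beta-1)/18+o(1)}$. The function $\gamma(\beta)=\frac92-2\beta-\sqrt{18-12\beta}$ is convex, with $\gamma(3/4)=0$ and $\gamma(1)=\frac52-\sqrt6<\frac1{18}$. Therefore
\begin{equation}\label{eq:room}
\gamma(\beta)<\frac{4\beta-3}{18}\le\frac{2\beta-1}{18},
\end{equation}
and the terms $C\delta$ in Proposition~\ref{prop:bounds} are negligible. Define
\begin{equation}\label{eq:exponent}
\mathcal E(p)=\beta\Big(1-\frac p2\Big)+p\Big(\frac34-t_p\Big)=2\beta-\frac92+\frac{(3-2\beta)(p+2)}4+\frac6{p+2}.
\end{equation}

\emph{Upper bound when $\V D_1>1$.} In this case $\E S\ge cn\|D_1\|_2^2$. Take $p=\sqrt{24/(3-2\beta)}-2$. Then $2<p<3$ and $\mathcal E(p)=-\gamma(\beta)$. By Propositions~\ref{prop:conc} and \ref{prop:degrees}(ii),
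\begin{equation}\label{eq:Sconc}
\E\Big|\frac S{\E S}-1\Big|^{p/2}\le Cn^{1-p/2}\frac{\|D_1^+\|_p^p}{\|D_1\|_2^p}\le n^{\mathcal E(p)+o(1)} .
\end{equation}
Since $\alpha_j\le D_j/\sqrt S$ on $H$, \eqref{eq:up} gives
\[
\Delta_n(f)\le C\,\PP(S<\E S/2)+C(n\varepsilon)^{1-p/2}\frac{\|D_1\|_p^p}{\|D_1\|_2^p}+C\delta\le n^{-\gamma(\beta)+o(1)} .
\]

\emph{Upper bound when $\V D_1\le1$.} Use \eqref{eq:up} with $p=3$, the bound $\bar\sigma^2\ge n\varepsilon^2$, and Proposition~\ref{prop:degrees}(iii). They give
\[
\Delta_n(f)\le C\varepsilon^{-2}n^{-1/2}\,\E D_1^3+C\delta\le n^{-(4\beta-3)/2+o(1)}+C\delta .
\]
This suffices by \eqref{eq:room}.

\emph{The variance.} Propositions~\ref{prop:conc} and \ref{prop:degrees}(i) give $A-\E A=o_P(n)$. In the first case above, $S/\E S\to1$ in probability by \eqref{eq:Sconc}. In the second, $\|S-\E S\|_{3/2}\le n^{2/3+o(1)}=o(n\varepsilon)$. In both cases \eqref{eq:var} shows that $\sigma_n^2/\E\sigma_n^2\to1$ in probability. Since $\mu_n$ is deterministic, $\E\sigma_n^2=\V T_n$. The last assertion of the theorem follows by Slutsky's lemma.

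\emph{Lower bound.} Let $f$ be standard Gaussian with $d/\log n\to\infty$. Apply Proposition~\ref{prop:hub} with $y=\frac34-\frac\beta2-\eta$, for a small $\eta>0$. On its event, $D_1\ge n^{1/4+\beta/2+\eta}$, so $1\in H$. Also
\[
\bar\sigma^2/\tau^2\le\varepsilon S+2kn\le\varepsilon D_1^2+n^{\beta+1/2+o(1)},\qquad\text{and hence}\qquad\frac{\alpha_1^2}\varepsilon\ge\frac c{\varepsilon+n^{-\eta}} .
\]
If $\beta<1$, the last quantity grows as a power of $n$, and we apply \eqref{eq:low2} with $x=\log n$. If $\beta=1$, then $\varepsilon=n^{-o(1)}$ and $\alpha_1\ge c$ on the event. By exchangeability, $\Gamma$ is then at least $cn$ times the probability of the event, and we apply \eqref{eq:low1}. In both cases
\[
\Delta_n(f)\ge n^{\beta-(\sqrt3-\sqrt{2y})^2-o(1)}-C\delta .
\]
As $\eta\downarrow0$, the exponent tends to $\beta-(\sqrt3-\sqrt{3/2-\beta})^2=-\gamma(\beta)$. Together with \eqref{eq:room}, this completes the proof.
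\end{proof}

The exponent $3/4$ cannot be lowered. In the isotropic model, the hubs that carry the variance make up a fraction $n^{-3/4+o(1)}$ of the points, and a shorter sample misses them.

\begin{theorem}\label{thm:below}
Let $\min(n_1,n_2)=n^{\beta+o(1)}$ with $1/2<\beta<3/4$. If the data are $\mathcal N(0,I_d)$ and $d/\log n\to\infty$, then $W_n\to0$ in probability.
\end{theorem}

\begin{proof}
Since $\delta\to0$, it suffices to treat $W^\circ$. Propositions~\ref{prop:conc} and \ref{prop:degrees}(i) give $\E|S-\E S|^{3/2}\le n^{11/5+o(1)}$, while $(\E S)^{3/2}=n^{9/4+o(1)}$ by Proposition~\ref{prop:hub}. So the event $\{S\ge\E S/2\}$ has probability tending to one. On this event,
\[
\alpha_0^2\le\frac1S\sum_{j\notin H}(D_j-k)^2+\frac{2kn\varepsilon}{\tau^2S}\le\frac{Cn}{\delta^3\tau S}\le n^{(1-2\beta)/3+o(1)}\to0 .
\]
For $1<p<2$, (F3) and Proposition~\ref{prop:degrees}(i) give
\[
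\E\Big[\Big|\sum_{j\in H}\alpha_je_j\Big|^p;\ S\ge\E S/2\Big]\le\frac{C\varepsilon^{1-p/2}\,n\,\E D_1^p}{(\E S)^{p/2}}\le n^{\mathcal E(p)+o(1)},
\]
with $\mathcal E$ as in \eqref{eq:exponent}. We have $\mathcal E(2)=0$ and $\mathcal E'(2)=(3/4-\beta)/2>0$. So $\mathcal E(p)<0$ for $p$ slightly below $2$, and $W^\circ\to0$ in probability.
\end{proof}

\begin{remark}
Consider the test that rejects when $W_n$ exceeds the $(1-\alpha)$ normal quantile, with $\alpha<1/2$. Under Theorem~\ref{thm:main}, its level tends to $\alpha$ uniformly in the dimension and the covariance. Under Theorem~\ref{thm:below}, its level tends to zero. The scale $\sqrt n$ of the fixed-dimension theorem cannot be kept. For comparable standard Gaussian samples with $d/\log n\to\infty$, we have $\V T_n=n^{3/2+o(1)}$, so any critical value $\mu_n+O(\sqrt n)$ has limiting level $1/2$.
\end{remark}

\section{Conclusion}

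The normal calibration of ASK-NN is valid in every dimension for densities comparable to a Gaussian, whatever the covariance, provided that the smaller sample has $n^{\beta+o(1)}$ points with $\beta>3/4$. Both this threshold and the error exponent $\gamma(\beta)$ are exact. For unrestricted densities and comparable samples, uniform validity ends when the strict kissing number reaches order $\sqrt n$.

Even for equal samples, the worst-case exponent is only $5/2-\sqrt6\approx0.0505$. So hubs alone make the approximation converge very slowly, with no dependence or anisotropy in the data. This is consistent with the advantage of label shuffling observed by \citet{asknn}.

Our results concern the null distribution for independent observations and fixed $k$. They do not cover the critical case $\beta=3/4$ or dependent token sequences. We also do not know whether a dimension-free theorem holds for all log-concave densities.

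\end{document}
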